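# Internal Positivity with an Order Bound: Discrete-Time Positive Realization Is W[1]-Hard to Approximate Within Any Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification with internal positivity side-information guarantees that the model has a positive realization, but does not compare its order with the smallest possible one. In this paper, we show that for exact realization in discrete time, even a very weak comparison is intractable under standard complexity assumptions. Unless FPT = W[1], no polynomial-time algorithm distinguishes scalar systems of positive order at most $N$ from those of positive order above $\exp(N^{\varepsilon(N)})$, for any computable $\varepsilon(N)$ decreasing to zero. Under the exponential time hypothesis, a small constant $\varepsilon$ requires time $N^{\Omega(1/\varepsilon)}$. The hard systems are stable and known to be internally positive. They have many simple dominant poles and just one further pole. Consequently, unless FPT = W[1], $T$ exact samples of an $n$-state positive system cannot be efficiently fitted by a positive model with $n^aT^{1-\delta}$ states, although $T$ states always suffice. The proof rests on unconditional upper and lower bounds that relate positive order to the complexity of refuting a finite system of constraints.

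## I. Introduction

Compartmental networks, population models and thermal processes have states that cannot become negative. A linear model of such a process is *externally positive* if its impulse response is non-negative, and *internally positive* if it has a realization with non-negative matrices [2]. The second property allows the states to be read as amounts or probabilities. Its practical value depends on the number of states, which can be far larger than the McMillan degree.

The existence of positive realizations is well understood, whereas minimality is a long-standing problem [3], [4]. There are lower bounds on the order [7], constructions under dominant pole conditions [5], and linear programs for realizations of a prescribed form [6]. The closest result to ours is due to Liu [8], who proved that deciding whether a given order is attainable is complete for the existential theory of the reals. That theorem concerns the exact minimum. It leaves open whether one can efficiently find a realization whose order is polynomial in the minimum. The hardness of testing non-negativity of an impulse response [9], [10] does not settle this either, since those reductions provide no small realization.

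The question arises directly in identification. Khosravi and Smith [1] impose internal positivity through conditions on the dominant poles, and obtain a convex quadratic program. Their estimate has a positive realization, but its order is not tied to that of the true system. It is natural to seek a tractable constraint that keeps every positive system of order $n$ and admits only systems of order, say, $n^{100}$.

This paper shows that no such constraint exists unless FPT = W[1]. The obstruction occurs within the class with multiple simple dominant poles considered in [1, Sec. VII-B]. We associate an impulse response with any unsatisfiable system of constraints. A short refutation yields a small positive realization, which stores the refutation in eigenvalues that cancel from the transfer function. Conversely, if the constraints are locally consistent, every positive realization is exponentially large, whatever eigenvalues it hides.

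Several ingredients come from other areas. Encoding assignments by residues of time goes back to [11] and was used for recurrences in [9], [10]. The plan of the reduction follows hardness results for proof search [12], [13], and the two-slot encoding is a standard lifting device (see [14]). Our notion of local consistency is that of Sherali and Adams [15]. Section VI combines colour coding [18] with the evaluation of Boolean functions by non-signalling boxes [16], [17]. The contribution here is the pair of bounds on positive order in Section V and the resulting inapproximability theorem.

## II. Notations

We write $[k]=\{1,\dots,k\}$. A *residue class* of modulus $q$ is a set $R=r+q\mathbb Z$, and $1_R$ is its indicator. A *trigonometric polynomial* is a finite linear combination of sequences $\zeta^t$ with $|\zeta|=1$. One that tends to zero is identically zero. An *exponential polynomial* is a finite linear combination of sequences $t^\kappa\lambda^t$, with *bases* $\lambda\ne0$. It has a unique expansion

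$$f(t)=\sum_{\rho>0,\ \kappa\ge0}t^\kappa\rho^t f^{\rho,\kappa}(t) \tag{1}$$

in which the coefficients $f^{\rho,\kappa}$ are trigonometric polynomials. The expansion is determined by the values of $f$ for large $t$. Pairs $(\rho,\kappa)$ are ordered lexicographically.

The transfer function of $g=(g_t)_{t\ge0}$ is $\sum_t g_tz^{-t-1}$. An algorithm receives the full lists of rational coefficients of its numerator and denominator. Their total bit length is the *size* of $g$, which bounds the McMillan degree.

## III. System Identification with Positive Order Side-Information

**Definition 1.** A *positive realization* of order $n$ of $g$ is a triple $A\in\mathbb R_+^{n\times n}$, $b\in\mathbb R_+^n$, $c\in\mathbb R_+^{1\times n}$ with $g_t=cA^tb$ for all $t\ge0$. The least such $n$ is the *positive order* $n_+(g)$. If there is none, $n_+(g)=\infty$.

Allowing a feedthrough term, as in [1], changes the order by at most one. We use four elementary rules.

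- **(R1)** Positive order is subadditive under sums and submultiplicative under pointwise products, by direct sums and Kronecker products. Multiplication by $\alpha\rho^t$, with $\alpha,\rho>0$, leaves it unchanged.
- **(R2)** A non-negative sequence of period $q$ has positive order at most $q$, by a cyclic shift.
- **(R3)** If $g\ge0$, then $n_+(g)\le T+n_+((g_{t+T})_{t\ge0})$, by a delay line.
- **(R4)** If $|\lambda|\le\frac12$ and $|\gamma|\le\alpha$, then $\alpha+\operatorname{Re}(\gamma\lambda^t)$ has positive order at most $3$.

For (R4), let $\omega=e^{2\pi\mathrm i/3}$ and write $\lambda$ as a convex combination of $1,\omega,\omega^2$. The random walk $X_t$ on $\mathbb Z_3$ with these step probabilities and $X_0=0$ satisfies $\mathbb E\,\omega^{X_t}=\lambda^t$. Give state $j$ the output $\alpha+\operatorname{Re}(\gamma\omega^j)\ge0$.

**Problem.** *Given $g$ and the side-information that it is internally positive, find a positive realization whose order is polynomial in $n_+(g)$, or at least estimate $n_+(g)$ to this accuracy.*

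Let $\mathscr G$ be the set of impulse responses

$$g_t=2^{-t}W(t)-4^{-t-1}, \tag{2}$$

where $W$ is a periodic sequence of positive integers. They are stable and satisfy $g_t\ge\frac34\,2^{-t}$. Their poles are simple, and consist of $\frac14$ and halves of roots of unity. They are also internally positive, because

$$g_t=2^{-t}(W(t)-1)+2^{-t}\big(1-\tfrac14\,2^{-t}\big)$$

and (R1), (R2) and (R4) apply. The period of $W$ may be exponential in the size of $g$.

Let $\mathrm{Gap}_\varepsilon$ be the following task. The input is an integer $N$ in unary and a response $g\in\mathscr G$ of size at most $N$. It is promised that

$$n_+(g)\le N\qquad\text{or}\qquad n_+(g)>\max\{N,\exp(N^\varepsilon)\},$$

and one must decide which alternative holds.

**Theorem 1.**

i) *Let $\varepsilon(N)$ be a computable, positive, rational-valued, non-increasing function tending to zero. Unless FPT = W[1], $\mathrm{Gap}_{\varepsilon(N)}$ has no polynomial-time algorithm.*

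ii) *Under the exponential time hypothesis, there is $c_0>0$ such that, for every sufficiently small constant $\varepsilon>0$, $\mathrm{Gap}_\varepsilon$ cannot be solved in time $O(N^{c_0/\varepsilon})$.*

The hypotheses enter only through two known facts. Consider a graph whose vertices form classes $V_1,\dots,V_k$ of $m$ vertices each. A *transversal* contains one vertex from each class, and *clique* will mean a transversal whose vertices are pairwise adjacent.

- **(H1)** If the existence of a clique is decidable in time $f(k)m^{O(1)}$, with $f$ computable, then FPT = W[1] [20, Ch. 13].
- **(H2)** Under the exponential time hypothesis, there is $\delta_0>0$ such that 3-colourability of $\nu$-vertex graphs is not decidable in time $O(2^{\delta_0\nu})$ [21].

Theorem 1 is proved at the end of Section VI. All the intermediate results are unconditional.

## IV. Mathematical Formulation: From Constraints to Impulse Responses

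**Definition 2.** A *constraint system* $\Phi$ consists of a finite set $U$ of variables, a domain $\{0,\dots,D_u-1\}$ for each $u\in U$, and a list of *conflicts*. A conflict is an assignment to a non-empty set of at most six variables. The system is *unsatisfiable* if every full assignment extends a conflict. We let $M$ be the maximum of $2$, $|U|$, the numbers $D_u$ and the number of conflicts.

The next two definitions describe when unsatisfiability is easy to expose, and when it is hidden from small sets of variables.

**Definition 3.** A *refutation tree* is a decision tree that queries variables, never twice on one path, and branches over their values. The assignment reached at each leaf must extend a conflict. Its *volume* is the maximum, over root-to-leaf paths, of the product of the numbers $2D_u$ along the path.

**Definition 4.** A *consistent family of width $w\ge6$* gives, for each $X\subseteq U$ with $|X|\le w$, a probability distribution $\mu_X$ on the assignments to $X$. For $X'\subseteq X$, the marginal of $\mu_X$ on $X'$ must be $\mu_{X'}$. Every conflict must have probability zero.

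We now define the impulse response of $\Phi$. Take the first $3|U|$ primes greater than $M$. The largest, $\bar p$, is $O(M\log M)$. Give each variable $u$ a *selector prime* $p_u$ and two *slot primes* $p_{u,0},p_{u,1}$, and set

$$s_u(t)=t\bmod p_u,\qquad y_{u,a}(t)=t\bmod p_{u,a}\quad(a=0,1).$$

The selector specifies which slot holds the value of $u$. The other slot is unconstrained. Let $\mathcal F$ be the list of the following *forbidden classes*:

- **(F1)** $\{s_u=r\}$, for $u\in U$ and $2\le r<p_u$;
- **(F2)** $\{s_u=a,\ y_{u,a}=r\}$, for $u\in U$, $a\in\{0,1\}$ and $D_u\le r<p_{u,a}$;
- **(F3)** $\{s_{u_i}=a_i,\ y_{u_i,a_i}=\eta_i\text{ for all }i\}$, for every conflict $(u_i=\eta_i)_i$ and every choice of $a_i\in\{0,1\}$.

By the Chinese remainder theorem, each is a residue class of modulus at most $\bar p^{12}$. Put

$$W=\sum_{F\in\mathcal F}1_F,\qquad g^\Phi_t=2^{-t}W(t)-4^{-t-1}. \tag{3}$$

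An integer $t$ outside all classes (F1) and (F2) encodes a full assignment. If $\Phi$ is unsatisfiable, such a $t$ lies in a class (F3). Hence $W\ge1$ and $g^\Phi\in\mathscr G$.

The class $r+q\mathbb Z$, with $0\le r<q$, contributes $2^{-r}z^{q-r-1}/(z^q-2^{-q})$ to the transfer function. Since $|\mathcal F|$ and all moduli are $M^{O(1)}$, the transfer function of $g^\Phi$ is computable in time $M^{O(1)}$.

## V. Towards Bounds on the Positive Order

### A. Refutations give small realizations

The indicator of a path in a refutation tree has a very long period, so realizing it by (R2) is too expensive. We replace it by a trigonometric polynomial with few terms. The extra decay of the negative term in (3) then allows each frequency to be handled by (R4), regardless of its period.

**Theorem 2.** *There is an absolute constant $C_1$ such that, if $\Phi$ has a refutation tree of volume $\Omega$, then $n_+(g^\Phi)\le(M\Omega)^{C_1}$.*

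*Proof.* For a prime $p$ and $0\le a<D\le p$, let $\omega=e^{2\pi\mathrm i/p}$ and

$$\ell_{p,D,a}(t)=\prod_{0\le j<D,\ j\ne a}\frac{\omega^t-\omega^j}{\omega^a-\omega^j}.$$

These are Lagrange polynomials in $\omega^t$. Thus $\sum_{a<D}\ell_{p,D,a}(t)=1$ for every $t$. When $t\bmod p<D$, the value $\ell_{p,D,a}(t)$ is the indicator of $t\equiv a\pmod p$. Each has at most $D$ terms. Since $|\omega^a-\omega^j|\ge4/p$, the absolute values of its coefficients sum to at most $p^D$.

Define $E_{u,a,\eta}=\ell_{p_u,2,a}\,\ell_{p_{u,a},D_u,\eta}$, so that $\sum_{a,\eta}E_{u,a,\eta}=1$. If $E_{u,a,\eta}(t)\ne0$, then one of the following holds:

$$s_u(t)\ge2;\qquad s_u(t)=a,\ y_{u,a}(t)\ge D_u;\qquad s_u(t)=a,\ y_{u,a}(t)=\eta. \tag{4}$$

Insert the identity $\sum_{a,\eta}E_{u,a,\eta}=1$ at each node of the tree. This expresses $1$ as a sum of products, one for each leaf and each choice of selector values along its path. There are at most $\Omega$ products, because they are the leaves of a tree in which the branching numbers along every path have product at most $\Omega$.

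Split one such product as $E'E''$, where $E'$ contains the factors belonging to a conflict at its leaf. The sequence $E'$ has period $q\le\bar p^{12}$, the product of its primes. By (4), every class modulo $q$ on which $E'\ne0$ lies in a forbidden class whose modulus divides $q$. The trigonometric polynomial $E''$ has at most $\Omega$ terms. Expanding $E'$ into indicators and $E''$ into its terms gives

$$1=\sum_{j=1}^S1_{R_j}(t)\operatorname{Re}(\gamma_j\zeta_j^t),\qquad |\zeta_j|=1,\qquad S\le\Omega^2\bar p^{12}. \tag{5}$$

Each $R_j$ has modulus at most $\bar p^{12}$ and lies in a forbidden class whose modulus divides that of $R_j$. Moreover, $|\gamma_j|\le\bar p^{2\Omega}$, since $\sum(2+D_u)\le2\Omega$ along any path.

From (3) and (5),

$$2^tg^\Phi_t=\frac1S\sum_{j=1}^S\big(W-1_{R_j}\big)(t)+\sum_{j=1}^S1_{R_j}(t)\Big[\frac1S-\frac14\operatorname{Re}\big(\gamma_j(\zeta_j/2)^t\big)\Big].$$

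Each $W-1_{R_j}$ is a sum of $|\mathcal F|$ non-negative sequences of period at most $\bar p^{12}$. Let $T=\lceil\log_2(S\bar p^{2\Omega})\rceil$. After a shift by $T$, every bracket satisfies (R4). Also $g^\Phi\ge0$, because $\Phi$ is unsatisfiable. Rules (R1)–(R3) now give

$$n_+(g^\Phi)\le T+S(|\mathcal F|+3)\bar p^{12}\le(M\Omega)^{C_1}.\qquad\blacksquare$$

### B. Local consistency forces large realizations

A lower bound must cover realizations with arbitrary hidden eigenvalues. We use a form of Berstel's theorem on non-negative rational series [19, Ch. 8] that keeps track of the order. Its classes may overlap, which allows each modulus to be at most $n$.

**Lemma 3.** *Let $n_+(g)\le n$. There is a set $\Lambda\subset\mathbb C\setminus\{0\}$ with $|\Lambda|\le n^2$ such that, for all large $t$,*

$$g_t=\sum_j1_{R_j}(t)f_j(t). \tag{6}$$

*The sum is finite, each $R_j$ is a residue class of modulus at most $n$, and each $f_j$ is an exponential polynomial with bases in $\Lambda$. Moreover, there are $\alpha_j,\rho_j>0$ and integers $\kappa_j\ge0$ such that $f_j(t)\sim\alpha_jt^{\kappa_j}\rho_j^t$ as $t\to\infty$ in $R_j$.*

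*Proof.* See Appendix A. $\blacksquare$

**Theorem 4.** *If $\Phi$ has a consistent family of width $w$, then $n_+(g^\Phi)\ge2^{w/8}$.*

*Proof.* Suppose that $n=n_+(g^\Phi)<2^{w/8}$, and apply Lemma 3. We construct a linear functional that annihilates $W$ and preserves the eventual non-negativity of each term in (6).

*Step 1: Choice of selectors.* Let $\mathcal X$ be the set of numbers $\xi\lambda/|\lambda|$, where $\lambda\in\Lambda$ and $\xi$ is a root of unity of order at most $n$. Then $|\mathcal X|\le n^4<2^{w/2}$.

Choose independent uniform bits $a_u$. Call $p_{u,a_u}$ *active* and $p_{u,1-a_u}$ *idle*. Consider a root of unity $\zeta\in\mathcal X$ whose order is divisible by slot primes of more than $w/2$ variables. The probability that no idle prime divides its order is less than $2^{-w/2}$. By the union bound, we can fix the bits so that the order of every such $\zeta$ is divisible by an idle prime.

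*Step 2: The functional.* Let $Y=\prod_u\mathbb Z_{p_{u,a_u}}$. For $y\in Y$, put

$$K(y)=\{t:\ s_u(t)=a_u,\ y_{u,a_u}(t)=y_u\text{ for all }u\}.$$

This is a residue class whose modulus $P$ is the product of the selector primes and the active primes. For a trigonometric polynomial $f$, let $\langle f\rangle(y)$ be its Cesàro mean over $K(y)$.

We have $\langle\zeta^t\rangle=0$ unless $\zeta^P=1$. If $\zeta^P=1$, no idle prime divides the order of $\zeta$, and $\langle\zeta^t\rangle$ depends only on the coordinates whose primes divide that order. Step 1 therefore gives

$$\langle\zeta^t\rangle\text{ depends on at most }w/2\text{ coordinates, for every }\zeta\in\mathcal X. \tag{7}$$

Let $\mathcal J$ be the span of the functions on $Y$ that depend on at most $w$ coordinates. There is a linear functional $\widetilde{\mathbb E}$ on $\mathcal J$ such that $\widetilde{\mathbb E}\phi=\mathbb E_{\mu_X}\phi$ whenever $\phi$ depends only on $X$ and $|X|\le w$. Indeed, define it on the characters of $Y$ involving at most $w$ coordinates, which form a basis of $\mathcal J$, and use consistency of the marginals. Set

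$$\mathcal L(f)=\widetilde{\mathbb E}\langle f\rangle\qquad\text{whenever }\langle f\rangle\in\mathcal J.$$

*Step 3: Properties of $\mathcal L$.* A forbidden class that disagrees with the chosen selectors misses every $K(y)$. For any other forbidden class $F$, the function $\langle1_F\rangle$ indicates either a value outside a domain or a conflict. Hence

$$\mathcal L(1)=1,\qquad\mathcal L(W)=0. \tag{8}$$

Let $R$ be a residue class of modulus $q\le n$, and let $Q=\{y:R\cap K(y)\ne\emptyset\}$. At most $\log_2n<w/2$ primes divide $q$. Thus $Q$ is empty or is defined by fixing fewer than $w/2$ coordinates. Also $\langle1_R\rangle=\frac{\gcd(q,P)}q\,1_Q$, so

$$\mathcal L(1_R)\ge0. \tag{9}$$

Now let $\zeta=\lambda/|\lambda|$ with $\lambda\in\Lambda$. The bases of $1_R(t)\zeta^t$ belong to $\mathcal X$. By (7), $\phi=\langle1_R\zeta^t\rangle$ is a sum of functions $\phi_i$, each depending on at most $w/2$ coordinates. In particular, $\mathcal L(1_R\zeta^t)$ is defined.

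Since $\phi$ vanishes outside $Q$, we have $\phi=\sum_i1_Q\phi_i$, and each summand depends on at most $w$ coordinates. If $\widetilde{\mathbb E}1_Q=0$, each summand vanishes almost surely under the corresponding $\mu_X$. Therefore

$$\mathcal L(1_R)=0\ \Longrightarrow\ \mathcal L(1_R\zeta^t)=0. \tag{10}$$

*Step 4: Contradiction.* For an exponential polynomial whose coefficients in (1) lie in the domain of $\mathcal L$, define

$$f^\sharp(t)=\sum_{\rho,\kappa}t^\kappa\rho^t\,\mathcal L(f^{\rho,\kappa}).$$

This operation is linear, and (8) gives $(g^\Phi)^\sharp(t)=-4^{-t-1}$.

Consider a term $f=1_{R_j}f_j$ of (6). Its coefficients are combinations of the sequences $1_{R_j}\zeta^t$ treated above. If $\mathcal L(1_{R_j})=0$, then $f^\sharp=0$ by (10).

Otherwise, $\mathcal L(1_{R_j})>0$ by (9). Lemma 3 gives

$$f(t)-\alpha_jt^{\kappa_j}\rho_j^t1_{R_j}(t)=o(t^{\kappa_j}\rho_j^t).$$

A non-zero trigonometric polynomial does not tend to zero, so the expansion of this difference contains only pairs below $(\rho_j,\kappa_j)$. Hence $f^\sharp(t)\sim\alpha_j\mathcal L(1_{R_j})t^{\kappa_j}\rho_j^t$.

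In both cases, $\operatorname{Re}f^\sharp(t)\ge0$ for large $t$. Summing over $j$ gives $-4^{-t-1}\ge0$, a contradiction. $\blacksquare$

**Example.** Take $L+1$ variables with $L\ge6$ values each, and forbid any two from being equal. Uniform injective assignments form a consistent family of width $L$. The resulting $g^\Phi\in\mathscr G$ has size $L^{O(1)}$ and positive order at least $2^{L/8}$. Its dominant part $2^{-t}W(t)$ has positive order $L^{O(1)}$. Thus, subtracting one faster mode raises the order from polynomial to exponential in $L$.

## VI. The Reduction Algorithm

It remains to turn a graph into a constraint system that has a small refutation tree when there is a clique, and a consistent family of large width otherwise.

We first treat a single transversal $\sigma=(v_1,\dots,v_k)$. Each index $i$ receives a *key* $x_i$. A *check* on a set $J\subseteq[k]$ is a condition on $(v_i,x_i)_{i\in J}$. We write $\sigma_I=(v_i)_{i\in I}$ for a partial transversal.

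**Lemma 5.** *For $k\ge3$, there are a key set $\mathcal K$ with $|\mathcal K|\le2^{k^3}$ and at most $k^3$ checks, each on at most three indices and computable in polynomial time from the graph, with the following properties.*

i) *If $\sigma$ is a clique, every choice of keys fails some check.*

ii) *If the graph has no clique, there are distributions $\nu_{\sigma_I}$ on $\mathcal K^I$, for all partial transversals, under which every check contained in $I$ holds almost surely. For $I'\subseteq I$, the marginal of $\nu_{\sigma_I}$ on $I'$ is $\nu_{\sigma_{I'}}$.*

*Proof.* See Appendix B. $\blacksquare$

There are $m^k$ transversals, so we cannot give each its own keys. We share keys by colouring the vertices. Assume $m\ge2^{k^4}$, and set $L=\lfloor m^{1/k}\rfloor$. A *cell* is a vector $\beta\in\{0,\dots,L-1\}^k$.

> **Algorithm 1: Impulse response of a graph**
>
> 1. For each vertex $v$, introduce a colour variable $h_v\in\{0,\dots,L-1\}$. For each vertex $v$ and cell $\beta$, introduce a key variable $x_{v,\beta}\in\mathcal K$.
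> 2. For distinct vertices $v,v'$ in one class and every colour $\eta$, add the conflict $h_v=h_{v'}=\eta$.
> 3. For every cell $\beta$, every check on a set $J$, and every $(v_i,x_i)_{i\in J}$ failing that check, add the conflict
> $$h_{v_i}=\beta_i,\quad x_{v_i,\beta}=x_i\qquad(i\in J).$$
> 4. For the resulting system $\Phi$, output the transfer function of $g^\Phi$ in (3).

**Theorem 6.** *There is an absolute integer $C\ge3$ with the following property. For $k\ge3$ and $m\ge2^{k^4}$, Algorithm 1 runs in time at most $m^C$ and outputs a response $g\in\mathscr G$ such that*

$$n_+(g)\le m^C\ \text{ if the graph has a clique},\qquad n_+(g)\ge2^{\lfloor m^{1/k}\rfloor/8}\ \text{ otherwise}.$$

*Proof.* We have $L^k\le m$, $|\mathcal K|\le L$ and $6\le L<m$. There are $km(1+L^k)$ variables and at most $km^2L+L^kk^3m^3|\mathcal K|^3$ conflicts. Each conflict has at most six variables. Hence $M\le m^7$, and the running time is polynomial with an exponent independent of $k$. Since $m>L$, the conflicts of step 2 make $\Phi$ unsatisfiable. Thus $g^\Phi\in\mathscr G$.

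Suppose that $(v_1,\dots,v_k)$ is a clique. Query its colours, which form a cell $\beta$, and then query the keys $x_{v_i,\beta}$. By Lemma 5(i), every leaf extends a conflict. The volume is $(4L|\mathcal K|)^k\le m^3$, and Theorem 2 gives the upper bound.

Suppose that there is no clique. For a set $Z$ of at most $L$ vertices, define a distribution $\mu^Z$ on all variables belonging to these vertices.

- Choose their colours uniformly, subject to being distinct within each class.
- For a cell $\beta$, the vertices $v\in Z\cap V_i$ with $h_v=\beta_i$ form a partial transversal $\sigma_I$. Draw their keys in this cell from $\nu_{\sigma_I}$, and give the other keys of this cell a fixed default value. Do this independently for all cells.

Every conflict among these variables has probability zero.

Now forget all variables of one vertex $v\in Z$. The remaining colours are still uniform subject to being distinct within each class. Conditionally on all colours, Lemma 5(ii) shows that the remaining keys have the law prescribed for $Z\setminus\{v\}$. This law does not depend on $h_v$. Hence the marginal of $\mu^Z$ is $\mu^{Z\setminus\{v\}}$.

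For a set $X$ of at most $L$ variables, let $Z$ be the set of their vertices, and let $\mu_X$ be the marginal of $\mu^Z$. This is a consistent family of width $L$, and Theorem 4 gives the lower bound. $\blacksquare$

*Proof of Theorem 1.* Put $N=m^C$, which bounds the size of the output of Algorithm 1. For all $m$ above a computable function of $k$,

$$2^{\lfloor m^{1/k}\rfloor/8}>\max\{m^C,\exp(m^{1/(2k)})\}. \tag{11}$$

Part i) Given $k$, compute a threshold above which $m\ge2^{k^4}$, inequality (11) holds, and $\varepsilon(m^C)\le1/(2Ck)$. Pad the classes with isolated vertices to reach this threshold. By Theorem 6, one call to $\mathrm{Gap}_{\varepsilon(N)}$ decides whether there is a clique. A polynomial-time algorithm would thus give time $f(k)m^{O(1)}$, and (H1) applies.

Part ii) Suppose that $\mathrm{Gap}_\varepsilon$ is solvable in time $O(N^a)$, where $a\ge1$. Let $k=\lfloor1/(2C\varepsilon)\rfloor$, which is at least $3$ for small $\varepsilon$. By Theorem 6 and (11), cliques for this fixed $k$ can be detected in time $O(m^{Ca})$.

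Given a graph on $\nu$ vertices, pad it and split it into $k$ groups of $\lceil\nu/k\rceil$ vertices. Let $V_i$ consist of the $m=3^{\lceil\nu/k\rceil}$ colourings of group $i$. Join colourings of different groups when together they properly colour the subgraph induced by those groups. Cliques correspond to proper 3-colourings, which can therefore be detected in time $O(3^{Ca\nu/k})$. By (H2), $a>\delta_0k/(C\log_23)$. For small $\varepsilon$, this is at least $c_0/\varepsilon$ with a suitable $c_0>0$. $\blacksquare$

## VII. Further Consequences and Their Limits

In this section, a realization may be output in any format in which writing $n$ states takes at least $n$ steps. We use Theorem 1(i) with $\varepsilon(N)=1/\lceil\log_2\log_2(N+2)\rceil$. For this choice, $\exp(N^{\varepsilon(N)})$ eventually exceeds every polynomial in $N$.

### A. Realization and order constraints

**Corollary 7.** *Assume FPT $\ne$ W[1].*

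i) *No algorithm returns a positive realization of every $g\in\mathscr G$ in time polynomial in its size and in $n_+(g)$.*

ii) *For no constant $a$ are there sets $\mathcal C_N$, convex or otherwise, such that*

$$\{g\in\mathscr G:n_+(g)\le N\}\subseteq\mathcal C_N\subseteq\{g:n_+(g)\le N^a\}$$

*and membership in $\mathcal C_N$ is decidable in time polynomial in $N$ and the size of $g$.*

*Proof.* For i), run the algorithm for the time it is allowed when the size and positive order are at most $N$. It halts in the first alternative of the gap problem. In the second, for large $N$, it has too few steps to write a realization. For ii), the membership test itself separates the alternatives for large $N$. $\blacksquare$

### B. Identification from exact samples

Any $T$ non-negative impulse response samples are reproduced by a positive finite impulse response model with $T$ states. The exponent of $T$ cannot be lowered efficiently.

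**Corollary 8.** *Fix $a\ge1$ and $0<\delta\le1$, and assume FPT $\ne$ W[1]. No polynomial-time algorithm has both of the following properties:*

- *It maps every non-negative rational sample $(g_0,\dots,g_{T-1})$ to a positive realization that reproduces it exactly.*
- *If some positive system of order $n$ reproduces the sample, the returned order is at most $n^aT^{1-\delta}$.*

*Proof.* Increasing $a$ and decreasing $\delta$, we may assume that $a$ and $1/\delta$ are integers. Given an instance $(g,N)$ of the gap problem, supply the first $T=(2N^a)^{1/\delta}$ samples. These are computable in polynomial time. If $n_+(g)\le N$, the returned order is at most $T/2$.

Conversely, suppose that the returned order is at most $T/2$. The difference between its response and $g$ satisfies a linear recurrence of order at most $T/2+N\le T$. Its first $T$ terms vanish, so it is zero. Hence $n_+(g)\le T/2$, which excludes the second alternative for large $N$. $\blacksquare$

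### C. Poles of equal modulus

The responses in $\mathscr G$ have exactly one non-dominant pole. Without it, linear programming determines the positive order up to a square.

**Theorem 9.** *Let $g$ have McMillan degree $d$ and only simple poles, all of modulus $\rho>0$. If $n_+(g)\le n$, then the linear system*

$$\rho^{-t}g_t=\sum_{q=1}^n\sum_{r=0}^{q-1}\theta_{q,r}1_{r+q\mathbb Z}(t)\quad(0\le t<d+n^2),\qquad\theta_{q,r}\ge0, \tag{12}$$

*is feasible. Every solution gives a positive realization of order at most $n(n+1)/2$.*

*Proof.* The sequence $\rho^{-t}g_t$ is a trigonometric polynomial, and so is bounded. The terms of (6) are eventually non-negative, so $(\rho_j,\kappa_j)\le(\rho,0)$ for all $j$. Therefore

$$\rho^{-t}g_t-\sum_{j:\,(\rho_j,\kappa_j)=(\rho,0)}\alpha_j1_{R_j}(t)$$

tends to zero and must vanish identically. This proves feasibility.

Conversely, the difference of the two sides of (12) satisfies a recurrence of order at most $d+n^2$. Thus any solution satisfies the equality for all $t\ge0$. Apply (R1) and (R2), using one cycle for each $q$. $\blacksquare$

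## VIII. Conclusion

We have shown that, unless FPT = W[1], the positive order of a discrete-time system cannot be efficiently approximated within any polynomial, or even within $\exp(N^{\varepsilon(N)})$ for computable $\varepsilon(N)$ decreasing to zero. This holds when stability and internal positivity are known in advance. Under the same assumption, the existence conditions used in identification cannot in general be strengthened to tractable conditions that also control the order polynomially.

The results concern exact realization and exact fitting. The hard instances have many dominant poles, and their difficulty lies in a rapidly decaying term. We make no hardness claim for fitting within a noise tolerance, for continuous time, or for systems with a unique dominant pole.

## Appendix

### A. Proof of Lemma 3

Start with a positive realization of order at most $n$. If its state matrix $A$ has spectral radius $\rho>0$, choose a state $x$ in a strongly connected component of spectral radius $\rho$. Delete $x$ to obtain $(A',b',c')$, and record

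$$f(t)=cA^tb-c'(A')^tb'.$$

Repeat until the matrix is nilpotent or empty. For $t\ge n$, the recorded sequences sum to $g_t$ and are exponential polynomials. Their bases belong to the set $\Lambda$ of non-zero eigenvalues of the successive matrices, and $|\Lambda|\le n^2$.

Consider one step. The number $f(t)$ is the total weight of the walks of length $t$ that visit $x$. Cut each walk at its first and last visits to $x$. This gives

$$\sum_{t\ge0}f(t)(z/\rho)^t=B(z)H(z),\qquad B(z)=\sum_{t\ge0}(A^t)_{xx}(z/\rho)^t,$$

where

$$H(z)=\Big(b_x+\tfrac z\rho A_{x,\cdot}\big(I-\tfrac z\rho A'\big)^{-1}b'\Big)\Big(c_x+\tfrac z\rho c'\big(I-\tfrac z\rho A'\big)^{-1}A_{\cdot,x}\Big).$$

Here the row $A_{x,\cdot}$ and the column $A_{\cdot,x}$ omit the entry $A_{xx}$. The series $H$ is rational and has non-negative coefficients. Its radius of convergence is at least one, since $A'$ has spectral radius at most $\rho$.

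Let $q\le n$ be the period of the component of $x$. By the Perron–Frobenius theorem, $B(z)=\widetilde B(z^q)$, where the only pole of $\widetilde B$ in the closed unit disc is a simple pole at $1$. The coefficients of $\widetilde B$ tend to a positive limit.

Write $H(z)=\sum_{r=0}^{q-1}z^rH_r(z^q)$. Each $H_r$ is rational, has non-negative coefficients, and has radius of convergence at least one. The series $\widetilde BH_r$ generates $\rho^{-t}f(t)$ on the class $r+q\mathbb Z$.

If $H_r=0$, discard this class. Otherwise, $H_r(y)\sim\alpha(1-y)^{-\kappa}$ as $y\uparrow1$, for some $\alpha>0$ and integer $\kappa\ge0$. Since $|H_r(y)|\le H_r(|y|)$, all poles of $H_r$ on the unit circle have order at most $\kappa$. Thus $\widetilde BH_r$ has a pole of order $\kappa+1$ at $1$, and its other poles in the closed disc have smaller order. Partial fractions give $f(t)\sim\alpha't^\kappa\rho^t$ on this class, with $\alpha'>0$.

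Collecting the retained classes over all steps proves (6). $\blacksquare$

### B. Proof of Lemma 5

All arithmetic on bits is in $\mathbb F_2$. List the two-element subsets of $[k]$ as $e_1,\dots,e_{\bar r}$, where $\bar r=\binom k2$. Let $\theta_r=1$ if the vertices of $\sigma$ indexed by $e_r$ are adjacent, and $\theta_r=0$ otherwise. Put $J(r,j)=e_r\cup\{j\}$.

The key of index $i$ consists of bits $x_i(r,j)$ and $z_i(j)$, for $r\in[\bar r]$ and $j\in[k]$. There are at most $k^3$ bits. Define the following functions of this key:

$$\pi_i^0=\begin{cases}1,&i=1,\\0,&i\ne1,\end{cases}\qquad\pi_i^r=\sum_{j:\ i\in J(r,j)}x_i(r,j).$$

The checks are

$$\sum_{i\in J(r,j)}x_i(r,j)=\theta_r\pi_j^{r-1}\qquad(r\in[\bar r],\ j\in[k]), \tag{13}$$

$$z_i(j)=z_j(i)\quad(i<j),\qquad\quad\sum_{j\ne i}z_i(j)=\pi_i^{\bar r}\quad(i\in[k]). \tag{14}$$

There are at most $k^3$ checks, and each involves at most three indices.

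Summing (13) over $j$ gives $\sum_i\pi_i^r=\theta_r\sum_i\pi_i^{r-1}$. Hence

$$\sum_i\pi_i^{\bar r}=\prod_r\theta_r. \tag{15}$$

The checks (14) force the left side to be zero. For a clique, the right side is one. This proves i).

For ii), fix any transversal $\sigma$, which by assumption is not a clique. Set unused bits to zero. Process the pairs $(r,j)$ in increasing order of $r$, choosing the bits on the left of (13) uniformly subject to that equation. By (15), $\sum_i\pi_i^{\bar r}=0$.

On a connected graph, any vertex labels in $\mathbb F_2$ with sum zero are the incident sums of some edge labels. Applied to the complete graph on $[k]$, this shows that (14) is solvable. Choose a solution uniformly, and call the resulting key distribution $\nu_\sigma$.

We claim that its marginal on a proper subset $I\subset[k]$ depends only on $\sigma_I$. Consider step $(r,j)$, conditionally on all earlier bits.

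- If $J(r,j)\subseteq I$, the law of the new bits is determined by $\sigma_I$ and the earlier bits held in $I$.
- Otherwise, at least one bit in (13) is held outside $I$. The new bits held in $I$ are then uniform and independent of the past.

For the last step, take any labelling of the edges meeting $I$ that has the required incident sums at the indices in $I$. The remaining demands outside $I$ sum to zero, and the complete graph on $[k]\setminus I$ is connected. Hence the labelling extends to a solution of (14). By linearity, the number of extensions is always the same. The bits held in $I$ are therefore uniform among the solutions of the checks (14) contained in $I$.

Every conditional law seen in $I$ thus depends only on $\sigma_I$ and on earlier bits held in $I$, which proves the claim. Define $\nu_{\sigma_I}$ as the marginal of $\nu_\sigma$ for any completion $\sigma$. These distributions satisfy the checks contained in $I$ and have consistent marginals. $\blacksquare$

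## References

[1] M. Khosravi and R. S. Smith, "Regularized identification with internal positivity side-information," arXiv:2111.00407, 2021.

[2] L. Farina and S. Rinaldi, *Positive Linear Systems: Theory and Applications*. Wiley, 2000.

[3] L. Benvenuti and L. Farina, "A tutorial on the positive realization problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] L. Benvenuti, "Minimal positive realizations: A survey," *Automatica*, vol. 143, 2022.

[5] W. Czaja, P. Jaming, and M. Matolcsi, "An efficient algorithm for positive realizations," arXiv:math/0612551, 2006.

[6] H. Taghavian and J. Sjölund, "Minimal positive Markov realizations," arXiv:2502.21102, 2025.

[7] C. N. Hadjicostis, "Bounds on the size of minimal nonnegative realizations for discrete-time LTI systems," *Syst. Control Lett.*, vol. 37, 1999.

[8] Z. Liu, "The complexity of minimal positive realization," arXiv:2610.27962, 2026.

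[9] V. D. Blondel and N. Portier, "The presence of a zero in an integer linear recurrent sequence is NP-hard to decide," *Linear Algebra Appl.*, vol. 351–352, 2002.

[10] J. P. Bell and S. Gerhold, "On the positivity set of a linear recurrence sequence," *Israel J. Math.*, vol. 157, 2007.

[11] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

[12] M. Alekhnovich and A. A. Razborov, "Resolution is not automatizable unless W[P] is tractable," *SIAM J. Comput.*, vol. 38, 2008.

[13] A. Atserias and M. Müller, "Automating resolution is NP-hard," *J. ACM*, vol. 67, 2020.

[14] S. F. de Rezende, M. Göös, J. Nordström, T. Pitassi, R. Robere, and D. Sokolov, "Automating algebraic proof systems is NP-hard," in *Proc. STOC*, 2021.

[15] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

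[16] W. van Dam, "Implausible consequences of superstrong nonlocality," *Natural Computing*, vol. 12, 2013.

[17] J. Barrett and S. Pironio, "Popescu–Rohrlich correlations as a unit of nonlocality," *Phys. Rev. Lett.*, vol. 95, 2005.

[18] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

[19] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[20] M. Cygan *et al.*, *Parameterized Algorithms*. Springer, 2015.

[21] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.
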